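# The Approximability of Optimal Unit Decommitment

Claude

*Autonomous unpublished manuscript*

Abstract–**Unit decommitment lowers the cost of a feasible power system schedule by switching units off. This paper asks what fraction of the largest possible saving can be secured in polynomial time. The model has convex quadratic fuel costs, spinning reserve, minimum up and down times and downtime-dependent startup costs, but no ramp or network constraints. The answer depends on two numbers. One is $r$, the largest number of consecutive runs of a unit that the given schedule joins by warm restarts. The other is $\Delta$, the ratio of the largest capacity to the smallest minimum output, rounded up. We give a method that secures $1/(8r\Delta+3)$ of the optimal saving for any number of units and hours. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial method secures $16/(r\Delta)$ of it when $\Delta\ge2$ and $r\ge 8\log_2\Delta+r_0$, where $r_0$ is an absolute constant. In this range the best ratio is therefore of order $r\Delta$. By contrast, decommitting $I$ units one at a time can lose a factor arbitrarily close to $I-2$ under every selection rule, even with $r=1$ and $\Delta=2$.**

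Keywords: Power system scheduling, Unit decommitment, Approximation algorithms.

## I Introduction

Unit commitment decides which generating units run in each hour of a planning horizon. The problem is strongly NP-hard [2], and heuristic schedules often keep more units on line than they need. Decommitment methods [13, 15, 16] remove this excess by switching units off while preserving feasibility.

The method of Tseng, Oren, Svoboda and Johnson [16] reschedules one unit per iteration by dynamic programming, and it needs at most as many iterations as there are units. Its authors also describe *optimal unit decommitment*, in which all combinations of units are considered together. They call this problem difficult, and leave unsettled whether treating one unit at a time comes close to its optimum.

The published guarantees we know of concern total cost. They include duality gap estimates for large systems [3], error bounds for a single period [7], and a conditional additive bound for relax-and-round [14]. A small relative error in total cost says little about a post-processor, since the whole saving at stake can be smaller than that error. In the Lagrangian tests of [16], the saving is a fraction of one percent of the cost. We know of no published approximation ratio for the saving itself.

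In this paper we show that the saving can be approximated within a factor $8r\Delta+3$. For constant startup costs, or a start with all units on, $r=1$ and the factor depends on $\Delta$ alone. We then prove that the product $r\Delta$ is unavoidable, up to a constant, once $r\ge8\log_2\Delta+r_0$ and unless $\mathrm{NP}\subseteq\mathrm{BPP}$. All units in the hard instances have the same output limits. The factor $\Delta$ thus arises from a unit's freedom to vary its output, even without differences in size.

The closest work concerns interval packing. Bar-Yehuda et al. [1] give a $2r$-approximation for choosing disjoint unions of $r$ intervals, and the set packing bound of [12] makes the order $r$ optimal there. For single intervals with sizes and hard capacities, constant ratios hold without any bound on sizes [4]. Both problems have additive profits. In decommitment, redispatch makes the profits interact, and their sum can be almost entirely cancelled. The amount of power a unit displaces also depends on the marginal cost of the hour. Our method loses nothing further to the first effect, and our lower bound exploits the second.

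Several tools are borrowed. We decompose a scaled fractional solution into integral ones as in [5], peel off interval covers as in [9], and count endpoints as in [1]. The lower bound starts from a theorem of Lee and Manurangsi [11] and uses the encoding of [6].

Section II formulates the problem. Section III presents and analyzes the method, and Section IV proves the lower bounds. Section V returns to the algorithm of [16], and Section VI concludes.

## II Problem formulation

We use the model of [16], with rational data and the following notation.

$i$, $t$ : unit ($i=1,\dots,I$) and hour ($t=1,\dots,T$)

$u_{it}$ : 1 if unit $i$ is on in hour $t$, and 0 otherwise

$p_i^{\min},p_i^{\max}$ : output limits, with $0<p_i^{\min}\le p_i^{\max}$

$t_i^{\rm on},t_i^{\rm off}$ : minimum up and down times, both at least 1

$C_i(p)$ : fuel cost $a_{i0}+a_{i1}p+a_{i2}p^2$, with nonnegative coefficients

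$S_i(\tau)$ : tabulated cost of a startup after $\tau$ hours off

$t_i^{\rm cold}$ : a downtime, possibly infinite, from which $S_i$ is constant

$D_t,R_t$ : demand and spinning capacity requirement, where we may assume $R_t\ge D_t$

The initial state says how long each unit has been on or off before hour 1. We extend every commitment backward over those hours. A *run* is a maximal interval of on-hours, and an *off period* is a maximal interval of off-hours.

Let $J_t$ be the set of units on in hour $t$. A commitment is *feasible* if every run ending before hour $T$ lasts at least $t_i^{\rm on}$ hours, every off period ending before hour $T$ lasts at least $t_i^{\rm off}$ hours, and

$$\sum_{i\in J_t}p_i^{\min}\le D_t,\qquad \sum_{i\in J_t}p_i^{\max}\ge R_t\qquad\text{for all }t. \tag{1}$$

Write $edp(J,t)$ for the least fuel cost at which the units of $J$ produce $D_t$. The cost of a commitment is $\sum_t edp(J_t,t)$, plus $S_i(|G|)$ for each off period $G$ of each unit $i$ that ends before hour $T$.

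A feasible commitment $\tilde u$ is given, with on-line sets $\tilde J_t$. A *decommitment* is a feasible $u\le\tilde u$. Its *saving* $\sigma(u)$ is the cost of $\tilde u$ minus the cost of $u$, and OPT is the largest saving. An algorithm has *ratio* $\rho$ if it always returns a decommitment with $\sigma(u)\ge \mathrm{OPT}/\rho$.

Two consecutive runs of unit $i$ in $\tilde u$ are joined by a *warm restart* if fewer than $t_i^{\rm cold}$ hours separate them. A *chain* is a maximal sequence of runs so joined. Our parameters are

$$r=\text{the largest number of runs in a chain},\qquad \Delta=\Big\lceil \max_i p_i^{\max}\big/\min_i p_i^{\min}\Big\rceil .$$

### II.1 Economic dispatch

Let $\pi_i(\lambda)$ be the maximum of $\lambda p-C_i(p)$ over $[p_i^{\min},p_i^{\max}]$, and let $q_i(\lambda)$ be the largest maximizer. The function $q_i$ is nondecreasing and piecewise linear, and it is the right derivative of $\pi_i$. By duality, if $J$ can produce $D_t$, then

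$$edp(J,t)=\max_\lambda\Big[\lambda D_t-\sum_{i\in J}\pi_i(\lambda)\Big]. \tag{2}$$

Fix a rational maximizer $\lambda_t$ for $J=\tilde J_t$. This is the marginal cost of hour $t$. Define the surplus

$$E_t(\lambda)=\sum_{i\in\tilde J_t}q_i(\lambda)-D_t .$$

It is nonpositive for $\lambda<\lambda_t$ and nonnegative for $\lambda\ge\lambda_t$. Let $\Lambda$ be at least every $\lambda_t$ and every $C_i'(p_i^{\max})$, and write $y^+=\max(y,0)$.

**Lemma 1** If $U\subseteq\tilde J_t$ and the units of $\tilde J_t\setminus U$ can produce $D_t$, then

$$edp(\tilde J_t\setminus U,t)-edp(\tilde J_t,t)=\sum_{i\in U}\pi_i(\lambda_t)+\int_{\lambda_t}^{\Lambda}\Big(\sum_{i\in U}q_i(\lambda)-E_t(\lambda)\Big)^+d\lambda. \tag{3}$$

The integrand is nonincreasing in $\lambda$.

**Proof.** For $J=\tilde J_t\setminus U$, the bracket in (2) has right derivative

$$D_t-\sum_{i\in J}q_i(\lambda)=\sum_{i\in U}q_i(\lambda)-E_t(\lambda).$$

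This is nonincreasing, nonnegative below $\lambda_t$, and nonpositive from $\Lambda$ on. The maximum of the bracket is therefore its value at $\lambda_t$ plus the integral in (3). Its value at $\lambda_t$ is $edp(\tilde J_t,t)+\sum_{i\in U}\pi_i(\lambda_t)$. ■

### II.2 Blocks

A *block* $b$ consists of a unit and an interval $G_b$ with the following property. Switching the unit off throughout $G_b$ gives a decommitment $\tilde u^b\ne\tilde u$ in which $G_b$ is an off period. There are at most $IT^2$ blocks. We attach the following data to a block of unit $i$.

$w_b$ : its saving $\sigma(\tilde u^b)$ when used alone

$H_b$ : the hours of $G_b$ in which $\tilde u_{it}=1$

$G_b^+$ : the interval $G_b$ with the next $t_i^{\rm on}$ hours appended

$p_b^{\max}$ : the capacity $p_i^{\max}$

$s_{bt}(\lambda)$ : the truncated output $\min(q_i(\lambda),E_t(\lambda))$

Let $B_t$ be the set of blocks with $t\in H_b$, and put $F_t=\sum_{i\in\tilde J_t}p_i^{\max}-R_t$. A set $A$ of blocks is *admissible* if

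(a) blocks of the same unit have disjoint intervals $G_b^+$, and

(b) $\sum_{b\in A\cap B_t}p_b^{\max}\le F_t$ for all $t$.

Applying all blocks of $A$ gives a commitment $\tilde u^A$. For a nonnegative vector $x$ indexed by blocks, define the concave function

$$\Phi(x)=\sum_b w_bx_b-\sum_{t=1}^T\int_{\lambda_t}^{\Lambda}\Big(\sum_{b\in B_t}s_{bt}(\lambda)x_b-E_t(\lambda)\Big)^+d\lambda. \tag{4}$$

**Lemma 2** The decommitments are exactly the commitments $\tilde u^A$ with $A$ admissible. For such $A$, $\sigma(\tilde u^A)=\Phi(\mathbf 1_A)$.

**Proof.** Let $u$ be a decommitment. Let $A$ consist of those off periods of $u$ that contain an on-hour of $\tilde u$, each with its unit. For $b\in A$ we have $u\le\tilde u^b\le\tilde u$, so $\tilde u^b$ satisfies (1). Its off periods are $G_b$ and off periods of $\tilde u$. Each of its runs is a run of $\tilde u$, or is adjacent to $G_b$ and contains the run of $u$ on that side. Hence $\tilde u^b$ is feasible and $b$ is a block. Two off periods of a unit in $u$ are separated by a complete run, which gives (a). Condition (b) follows from (1).

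Conversely, let $A$ be admissible. Then $\tilde u^A$ satisfies (1). Its off periods are the $G_b$ and the off periods of $\tilde u$ not contained in them. Each of its runs is a run of $\tilde u$, a run of some $\tilde u^b$, or the whole space between two intervals $G_b$. In the last case it lasts at least $t_i^{\rm on}$ hours by (a). So $\tilde u^A$ is feasible.

Each $G_b$ replaces the old off periods inside it, so the changes in startup cost add over $A$. For the fuel cost we use the identity

$$\Big(\sum_j q_j-E\Big)^+=\sum_j(q_j-E)^++\Big(\sum_j\min(q_j,E)-E\Big)^+\qquad(q_j,E\ge0).$$

It is immediate if no $q_j$ exceeds $E$. Otherwise both sides equal $\sum_jq_j-E$. Inserted in (3), it shows that the fuel change in hour $t$ is the sum of the changes caused by the blocks of $A\cap B_t$ separately, plus the integral in (4). ■

## III Simultaneous decommitment method

We first replace each unit by one copy per chain. The first copy keeps the initial state. Each later copy has initially been off for $\max(t_i^{\rm cold},t_i^{\rm off})$ hours.

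This changes neither the decommitments nor their savings. Indeed, in any $u\le\tilde u$, the first startup inside a later chain follows the old off period that precedes the chain. It therefore respects the minimum down time and pays the cold cost, whatever happens in other chains. After the replacement, every $H_b$ is a union of at most $r$ maximal intervals, which we call its *pieces*.

Let $B$ be the set of blocks with $w_b>0$, and restrict each $B_t$ to $B$. Consider the relaxation

$$\Phi^*=\max_{x\in\mathbb R_+^B}\Phi(x)$$

subject to

$$\sum_{b\in B_t}p_b^{\max}x_b\le F_t\qquad\text{for all }t, \tag{5}$$

$$\sum_{b\text{ of unit }i:\ t\in G_b^+}x_b\le1\qquad\text{for all }i\text{ and all }t\text{ at which some }G_b\text{ starts}. \tag{6}$$

Deleting a block with $w_b\le0$ from an admissible set keeps it admissible and does not lower $\Phi$. Thus $\Phi^*\ge\mathrm{OPT}$ by Lemma 2.

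**Simultaneous decommitment algorithm**

Data: The set $B$ and the integer $k=8r\Delta+2$.

Step 0: If $B$ is empty, return $\tilde u$. If $|B|\le k$, return $\tilde u^b$ for a block of largest $w_b$.

Step 1: Put $N=2(k+1)|B|$ and $M=2\Delta N$. Find $x\ge0$ satisfying (5) and (6), with $Nx$ integral and $\Phi(x)\ge k\Phi^*/(k+1)$. Make $Nx_b$ *tokens* of each block $b$, each with its own copy of the pieces.

Step 2: While pieces remain, remove a *layer*. This is an inclusion-minimal family of remaining pieces that covers each hour $t$ at least $\min(M,c_t)$ times, where $c_t$ is the number of remaining pieces containing $t$.

Step 3: Join two tokens if they have intersecting pieces in the same layer, or if they belong to the same unit and their intervals $G_b^+$ intersect. Color the resulting graph properly with $kN$ colors.

Step 4: Return $\tilde u^A$ for the color class $A$ with the largest saving. ■

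### III.1 Performance analysis

Tokens of the same block are adjacent, so each color class is a set of blocks. Put $n_t=\sum_{b\in B_t}x_b$.

**Lemma 3** The coloring in Step 3 can be found in time polynomial in the number of tokens. Every color class $A$ satisfies (a), and for each $t$,

$$|A\cap B_t|\le1\qquad\text{or}\qquad\Delta\,|A\cap B_t|\le n_t. \tag{7}$$

**Proof.** A layer covers each hour at most $2M$ times. Otherwise, among its pieces containing that hour, mark $M$ that start earliest and $M$ that end latest. An unmarked piece remains, and each of its hours lies in at least $M$ marked pieces. It could be deleted, contrary to minimality.

When two intervals intersect, one contains the left endpoint of the other. Charge each edge of the graph to a token that owns such an endpoint. A token is charged at most $2M-1$ times for each piece. By (6), it is charged at most $N-1$ times for $G_b^+$. Every nonempty subgraph therefore has a vertex of degree less than

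$$2(2rM+N)=kN.$$

Deleting such vertices in turn and coloring greedily in the reverse order uses at most $kN$ colors. Condition (a) holds by the definition of the graph.

Initially $Nn_t$ pieces contain hour $t$. Each layer removes at least $M$ of them, or all that remain. So only the first $\lceil n_t/(2\Delta)\rceil$ layers meet $t$. A color class has at most one piece containing $t$ in each layer. Hence $j=|A\cap B_t|$ is at most $\lceil n_t/(2\Delta)\rceil$. If $j\ge2$, then $n_t>2\Delta(j-1)\ge\Delta j$. ■

The next lemma is the reason for truncating the outputs in (4). The two sums in (4) may nearly cancel, so even a small relative loss in the second sum could erase the saving. The lemma shows that there is no loss.

**Lemma 4** The color classes $A_1,\dots,A_{kN}$ are admissible, and

$$\sum_c\sigma(\tilde u^{A_c})\ge N\Phi(x).$$

**Proof.** Let $y_b$, $b\in B_t$, be nonnegative numbers with $\max y_b\le\Delta\min y_b$. If $|A_c\cap B_t|\ge2$, then (7) gives

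$$\sum_{b\in A_c\cap B_t}y_b\le n_t\min_b y_b\le\sum_{b\in B_t}y_bx_b. \tag{8}$$

With $y_b=p_b^{\max}$, (8) and (5) give (b). If $|A_c\cap B_t|\le1$, then (b) holds because a single block is feasible. So $A_c$ is admissible.

Now fix $t$ and $\lambda\in[\lambda_t,\Lambda]$, and put

$$E=E_t(\lambda),\qquad X_c=\sum_{b\in A_c\cap B_t}s_{bt}(\lambda),\qquad Y=\sum_{b\in B_t}s_{bt}(\lambda)x_b .$$

Then $\sum_cX_c=NY$. The numbers $s_{bt}(\lambda)$ are at most $E$ and lie within a factor $\Delta$ of one another. Thus $X_c\le E$ if $|A_c\cap B_t|\le1$, and $X_c\le Y$ otherwise, by (8). We claim that

$$\sum_c(X_c-E)^+\le N(Y-E)^+. \tag{9}$$

If $Y\le E$, both sides vanish. If $Y>E$, every $X_c$ is at most $Y$, so $(X_c-E)^+\le X_c(Y-E)/Y$. Summing over $c$ gives (9).

Integrate (9) and sum over $t$. Since each block $b$ occurs in exactly $Nx_b$ classes, we obtain $\sum_c\Phi(\mathbf 1_{A_c})\ge N\Phi(x)$. Lemma 2 completes the proof. ■

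**Theorem 5** The simultaneous decommitment algorithm runs in polynomial time and returns a decommitment $u$ with

$$\sigma(u)\ge\frac{\Phi^*}{8r\Delta+3}\ge\frac{\mathrm{OPT}}{8r\Delta+3}.$$

**Proof.** Assume $B$ is nonempty and let $W=\max_bw_b$. The feasible polytope contains the unit vectors and lies in $[0,1]^B$. Hence $W\le\Phi^*\le|B|W$, which settles Step 0. Past that step we have $k<|B|$, so the number of tokens is polynomial.

At a rational point, each integrand in (4) is piecewise linear in $\lambda$ with polynomially many rational breakpoints. Thus $\Phi$ and a supergradient can be computed exactly in polynomial time. The ellipsoid method [8] then finds a feasible point whose value is within $W/(2k+2)$ of $\Phi^*$.

Round its coordinates down to multiples of $1/N$. This preserves feasibility and does not increase the integrals, so it loses at most $|B|W/N=W/(2k+2)$. The total loss is at most $\Phi^*/(k+1)$, as Step 1 requires.

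Step 2 is carried out by deleting redundant pieces one by one, and Step 3 by Lemma 3. By Lemma 4, the best class saves at least $\Phi(x)/k\ge\Phi^*/(k+1)$. ■

**Remark** Differences in size cost only a logarithmic factor. Let the integer $\kappa$ bound $p_i^{\max}/p_i^{\min}$ for each unit, and suppose the capacities fall in $\mu$ of the ranges $[2^j,2^{j+1})$. Set $k=\mu(16r\kappa+2)$. Perform Steps 2 and 3 separately for each range, with $2\kappa$ in place of $\Delta$ and $(16r\kappa+2)N$ colors per range. Inequality (8) holds within a range, and its right side only grows when the other ranges are included. The same proof gives the ratio $\mu(16r\kappa+2)+1$.

## IV Limits of approximate methods

### IV.1 Packing by decommitment

Fix an integer $\Delta\ge2$. A *ranked packing problem* has $n$ items and a row of $L\ge1$ slots. Item $j$ has a rank $e_j$ and slot $z$ has a rank $e(z)$, both in $\{1,\dots,m\}$. Item $j$ uses a set of slots that forms at most $h$ intervals. On a slot $z$ that it uses, its load is $\Delta$ if $e_j\le e(z)$, and 1 otherwise. A *packing* is a set of items whose total load on each slot is at most $\Delta$.

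We will represent ranks by marginal costs. A unit produces $\Delta$ when the marginal cost of the hour exceeds its own, and 1 when it is lower. The cooling of the boiler will make it profitable to switch a unit off only in all of its slots at once.

**Lemma 6** From a ranked packing problem one can construct, in polynomial time, a decommitment instance with the following properties.

(i) There are $2n+2m$ units. All have output limits 1 and $\Delta$ and at most $h+2$ runs. Fuel costs are affine, and $S_i(\tau)=b_1(1-\exp(-\tau/\rho))$ for common constants $b_1,\rho>0$.

(ii) Every packing $A$ gives a decommitment with saving $|A|$.

(iii) Every decommitment $u$ gives, in polynomial time, a packing of size at least $\sigma(u)$.

**Proof.** *Units.* Put $K=1000(L+1)^2$ and $T=K+L+1$. Hours $1,\dots,K$ are the *opening hours*, and hour $K+z$ represents slot $z$. Every unit has been on for one hour initially, and has $a_{i2}=0$ and $t_i^{\rm off}=1$.

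There are $n$ *base units* with marginal cost $a_{i1}=n$. For each rank $e$ there are two more with marginal cost $(2e+1)n$. Base units have $a_{i0}=0$ and $t_i^{\rm on}=T+1$, so they are always on.

Item $j$ becomes a unit with marginal cost $2e_jn$ and $t_j^{\rm on}=1$. In $\tilde u$ it is on in the opening hours, in the hours of its slots, and in hour $T$. It has at most $h+2$ runs.

*Demands.* Let $D_t=R_t$ be the total output of the following dispatch.

- In an opening hour, every unit produces 1. We may take $\lambda_t=n$. Then $E_t(\lambda_t)=n(\Delta-1)\ge n$, and $q_j(\lambda_t)=1$ for all items.
- In hour $K+z$, put $\lambda_t=(2e(z)+1)n$. On-line units with lower marginal cost produce $\Delta$, and those with higher marginal cost produce 1. The two units with marginal cost $\lambda_t$ produce $\Delta/2$ each. Then $E_t(\lambda_t)=\Delta$, and $q_j(\lambda_t)$ is the load of item $j$ on slot $z$.
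- In hour $T$, every unit produces $\Delta$. No unit can be switched off in this hour.

Take $\Lambda=(2m+2)n$ in Lemma 1. In an opening hour, any set of item units can be removed, and the integral in (3) is zero. The same is true in hour $K+z$ for a set of load at most $\Delta$.

If the load exceeds $\Delta$, either the removal is infeasible or the integral is at least $n$. This is because all marginal costs are multiples of $n$, so the integrand is a constant positive integer on $[\lambda_t,\lambda_t+n)$.

*Startup costs.* For $t<T$ write $\pi_j(\lambda_t)=v_{jt}-a_{j0}$. The number $v_{jt}$ does not depend on $a_{j0}$, and $|v_{jt}|\le P:=(2m+1)n\Delta$. Put

$$c=1000(1+PT),\qquad\gamma=1-1/K,\qquad S_i(\tau)=cK(1-\gamma^\tau),\qquad\varphi(\tau)=\tau-K(1-\gamma^\tau).$$

We have $\varphi(0)=0$ and $\varphi(\tau+1)-\varphi(\tau)=1-\gamma^\tau\in[0,\tau/K]$. So $\varphi$ is nondecreasing and convex on the nonnegative integers, and $0\le\varphi(\tau)\le\tau^2/(2K)$. Let $a_{j0}=c(1-\beta_j)$, with $\beta_j$ chosen below.

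Consider an off period $G\subseteq[1,T-1]$ of unit $j$ in a decommitment. Suppose it contains a set $H$ of $\nu\ge1$ former on-hours, and old off periods of lengths $\tau_1,\tau_2,\dots$. Define

$$\begin{aligned}\operatorname{gain}(G)&=\sum_{t\in H}(a_{j0}-v_{jt})+\sum_lS_j(\tau_l)-S_j(|G|)\\&=c\Big[\varphi(|G|)-\beta_j\nu-\sum_l\varphi(\tau_l)\Big]-\sum_{t\in H}v_{jt}.\end{aligned} \tag{10}$$

By Lemma 1, the saving of the decommitment is the sum of these gains minus the integrals in (3).

Choose $\beta_j$ so that $\operatorname{gain}([1,T-1])=1$. This is a linear equation with rational coefficients of polynomial length. We show that $a_{j0}>0$ and that every other gain is negative.

Let unit $j$ have $\nu_j$ on-hours and $o_j$ off-hours in $[1,T-1]$ under $\tilde u$. Then $K\le\nu_j\le K+L$ and $o_j\le L$. The function

$$f(\nu)=\varphi(\nu+o_j)-\beta_j\nu$$

is convex. By (10) and the choice of $\beta_j$,

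$$|f(\nu_j)|\le\frac{L^2}{2K}+\frac{1+PT}{c}<0.002 .$$

Since $K\ge4000L$, we have $0.367\le\gamma^{K+L}\le\gamma^{K+L-1}\le0.368$. Substituting this in

$$f(\nu_j)=L+K\gamma^{K+L}-\beta_j\nu_j$$

gives $0.36\le\beta_j\le0.37$. In particular $a_{j0}>0$. Moreover,

$$f(1)\le\frac{(L+1)^2}{2K}-0.36<-0.25,$$

$$f(\nu_j-1)=f(\nu_j)+\beta_j-(1-\gamma^{K+L-1})\le0.002+0.37-0.632<-0.25 .$$

By convexity, $f(\nu)<-0.25$ for $1\le\nu<\nu_j$. Since $|G|\le\nu+o_j$, (10) gives $\operatorname{gain}(G)\le cf(\nu)+PT<0$ for these $\nu$. The only off period with $\nu=\nu_j$ is $[1,T-1]$.

*Conclusion.* Switching the units of a packing $A$ off on $[1,T-1]$ is feasible and makes all integrals zero. It saves $|A|$, which proves (ii).

For (iii) we may assume $\sigma(u)>0$. Let $A$ be the set of item units that are off throughout $[1,T-1]$. The gains total at most $|A|\le n$. An overloaded slot would cost at least $n$, so there is none. Hence $A$ is a packing and $\sigma(u)\le|A|$. ■

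### IV.2 Lower bounds

We use two published results.

- For every $\varepsilon>0$, approximating the largest independent set of an $n$-vertex graph within $n^{1-\varepsilon}$ is NP-hard [17].
- In Max 2-CSP, each constraint lists the allowed value pairs for two variables, and the number of satisfied constraints is maximized. There is a constant $d_0$ such that, for every $d\ge d_0$, no polynomial algorithm has ratio $d/4$ when each variable lies in at most $d$ constraints, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is [11, Theorem 2] with $\epsilon=1/12$.

**Theorem 7** If $r$ is unrestricted, then for every $\varepsilon>0$ it is NP-hard to approximate OPT within $I^{1-\varepsilon}$, even for $\Delta=2$.

**Proof.** Given a graph, take its vertices as items and its edges as slots, all of rank 1. A vertex uses its incident edges. The packings are the independent sets. Lemma 6 gives an instance with $I=2n+2$, and [17] applies. ■

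**Theorem 8** There is an absolute constant $r_0$ such that the following holds for all integers $\Delta\ge2$ and $r\ge8\log_2\Delta+r_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm has ratio $r\Delta/16$ on instances in which every unit has output limits 1 and $\Delta$ and at most $r$ runs.

**Proof.** Take $r_0=\max(20,2d_0)$, and put

$$\ell=\lceil\log_2\Delta\rceil,\qquad g=\lfloor(r-5)/2\rfloor-2\ell,\qquad d=g\Delta .$$

Since $r\ge8\ell+12$, we have $g\ge r/4$. Hence $d\ge r\Delta/4\ge d_0$.

Take a Max 2-CSP instance in which each variable lies in at most $d$ constraints. Number the constraints $1,\dots,m$. Following [6], make one item for each constraint $e$ and each value pair that it allows. Give this item rank $e$.

For each variable $v$, list its constraints in increasing order. Cut the list into at most $g$ consecutive groups of size at most $\Delta$. Form pairs $(X,Y)$ of sets of constraints in two ways.

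1. For each group other than the first, let $Y$ be that group and $X$ the union of the earlier groups.
2. Cut each group of size at least two into an earlier half $X$ and a later half $Y$, as evenly as possible. Repeat inside both halves.

In every pair, $|Y|\le\Delta$ and all members of $X$ precede all members of $Y$. Any two constraints on $v$ lie on opposite sides of some pair.

For each variable $v$ and each of its pairs $(X,Y)$, create a stretch of consecutive slots $(\alpha,e)$. Here $\alpha$ ranges over the values of $v$, and $e$ over $X$. Order the slots first by $\alpha$, and give slot $(\alpha,e)$ rank $e$. An item of constraint $e$ that assigns $\alpha$ to $v$ uses this stretch as follows.

- If $e\in X$, it uses the single slot $(\alpha,e)$. Its load there is $\Delta$.
- If $e\in Y$, it uses all slots $(\alpha',e')$ with $\alpha'\ne\alpha$. These form at most two intervals. Its load on each slot is 1, because $e>e'$.

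Finally, for each constraint $e$ add one slot of rank $e$, used by all items of $e$.

We claim that a set of items is a packing exactly when it has at most one item per constraint and its items agree on every variable.

Two items of one constraint overload the added slot. Suppose items of constraints $e<e'$ give $v$ different values $\alpha$ and $\alpha'$. Some pair of $v$ has $e\in X$ and $e'\in Y$, and its slot $(\alpha,e)$ carries load at least $\Delta+1$. This proves necessity.

Conversely, suppose there is at most one item per constraint, and all items involving $v$ give it the value $\alpha$. In a stretch of $v$, a slot $(\alpha,e)$ carries at most one item. Any other slot carries at most $|Y|\le\Delta$ items of load 1. The added slots carry at most one item each. This proves the claim.

Thus the largest packing has the size of the Max 2-CSP optimum, and any packing $A$ yields an assignment satisfying at least $|A|$ constraints.

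It remains to count intervals. For each of its two variables, an item needs at most $(g-1)+2$ intervals for pairs of the first kind and $2\ell$ for pairs of the second kind. With its added slot, this gives

$$h\le2g+4\ell+3\le r-2 .$$

By Lemma 6, a decommitment algorithm of ratio $r\Delta/16\le d/4$ would give ratio $d/4$ for Max 2-CSP. The result follows from [11]. ■

## V Discussion

### V.1 One unit at a time

At each iteration, the generic algorithm of [16] computes for every unit the best decommitment of that unit alone. A selection rule then adopts one that has positive saving. The steepest descent rule takes the largest saving.

Parts (i) and (ii) below express the diminishing returns of dispatch; see [10] for related supermodularity results.

**Proposition 9** The generic algorithm, with exact dispatch costs, has the following properties.

(i) When it stops, no further decommitment of any set of units has positive saving.

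(ii) With the steepest descent rule it has ratio $I$.

(iii) For every $I\ge4$ there are instances with $r=1$, $\Delta=2$ and no startup costs on which OPT exceeds its saving by a factor arbitrarily close to $I-2$, under every selection rule.

**Proof.** Apply Lemma 2 without splitting units into chains. It gives $\sigma(\tilde u^A)\le\sum_{b\in A}w_b$. Equality holds when all blocks belong to one unit, because $s_{bt}\le E_t$.

Relative to the final commitment, every $w_b$ is nonpositive. This proves (i). For an optimal $A$, the blocks of some single unit have total $w_b$ at least $\mathrm{OPT}/I$. The first steepest descent step saves at least this much, which proves (ii).

For (iii), let $n=I-2$, $T=2n-1$ and $0<\eta<1$. Take $n$ small units with fixed output 1 and fuel cost 2. Add two units with output limits 1 and 2 and fuel costs $p$ and $(3-\eta)p$. All units have $t_i^{\rm on}=T$ and $t_i^{\rm off}=1$. They have been on for $T$ hours initially and are always on in $\tilde u$. The demand is $n+2$ in odd hours and $n+3$ in even hours, and $R_t=n+3$.

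Only small units can be switched off, and at most one in each hour. Doing so saves 1 in an odd hour and loses $1-\eta$ in an even hour. A unit can have only one off period, and an off period with $j\ge1$ odd hours saves at most $1+(j-1)\eta$.

The unique best move for any small unit is therefore to stay off for the whole horizon. This saves $1+(n-1)\eta$ and exhausts the spare capacity, so the algorithm stops. Giving each small unit a different odd hour saves $n$. Let $\eta$ tend to zero. ■

By Theorem 7, steepest descent is nearly best possible as long as the guarantee is expressed in $I$ alone, unless $\mathrm P=\mathrm{NP}$. It gains nothing, however, from small $r$ and $\Delta$. On the instances of part (iii), Theorem 5 gives ratio 19 for every $I$.

### V.2 Starting with all units on

Let $\tilde u$ keep every unit on from the first hour its initial state allows, as in [13, 15], and suppose that $\tilde u$ is feasible. Every feasible commitment is then a decommitment, and $r=1$ whatever the startup costs. Writing $u^*$ for an optimal unit commitment, Theorem 5 gives

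$$\operatorname{cost}(u)-\operatorname{cost}(u^*)\le\Big(1-\frac1{8\Delta+3}\Big)\big(\operatorname{cost}(\tilde u)-\operatorname{cost}(u^*)\big).$$

For an arbitrary feasible $\tilde u$, the relaxation also serves the diagnostic purpose suggested in [16]. The value $\Phi^*$ bounds the saving that any decommitment could achieve, and it overstates that saving by a factor of at most $8r\Delta+3$.

## VI Conclusions

In the model without ramp or network constraints, the saving from optimal unit decommitment can be approximated within $8r\Delta+3$ in polynomial time. For $\Delta\ge2$ and $r\ge8\log_2\Delta+r_0$ this is optimal up to a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In that range, warm restarts and output flexibility multiply to set the difficulty of the problem.

These are worst-case statements, and we report no numerical tests. The guarantee improves on that of steepest descent only when $I>8r\Delta+3$. The leading constant remains open, as does the correct dependence on $\Delta$ for smaller $r$, including $r=1$.
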